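\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\op}{\mathrm{o}_p}
\newcommand{\Op}{\mathrm{O}_p}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\sc\Large Multiplicative Bias Correction in Finite Samples\\[2mm] and for Vanishing Regression Functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hengartner, Matzner-L\o ber, Rouvi\`ere and Burr showed that a multiplicative correction removes the leading bias of the local linear smoother and keeps its asymptotic variance, when the regression function is smooth and bounded away from zero. We show that, with a suitable pilot, the variance statement becomes a finite sample inequality with an absolute constant. It requires only that the variance of the response be at most a multiple of its mean. For Poisson counts, the standard deviations of the two smoothers agree within a factor $1\pm26h_1/h_0$, where $h_0\ge 8h_1$ are the two bandwidths, for every sample size, design, dimension and regression function. We then expand the bias uniformly over smooth nonnegative functions. It is $\mathrm{o}(h_1^2)$ except near nondegenerate zeros, and to first order it never exceeds the local linear bias. No linear smoother combines these two properties, and no estimator satisfying our inequality can avoid the exception.
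\medskip

\noindent{\bf Index terms:} Nonparametric regression, bias reduction, local linear estimate, count data, finite sample bound.
\end{abstract}

\section{Introduction}

The local linear smoother with bandwidth $h_1$ and kernel $W$ estimates a regression function $m$ of one variable with bias and variance close to
$$\frac{h_1^2}{2}\,m''(x)\int u^2W(u)\,du\qquad\text{and}\qquad\frac{\sigma^2(x)}{nh_1f(x)}\int W^2(u)\,du .$$
Here $f$ is the design density and $\sigma^2$ the variance function \cite{FG}. One would like to remove the first quantity without changing the second.
\medskip

Energy spectra \cite{Burr} show why this is delicate. The responses are counts, so their variance is proportional to their mean, and tall peaks may stand next to nearly empty regions. A correction that looks beyond the smoothing window can carry the noise of a peak into such a region. An asymptotic analysis at a fixed positive $m$ does not detect this effect.
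\medskip

Most corrections are linear in the responses. Examples are local polynomials of higher degree, flat-top kernels \cite{MP}, repeated smoothing of residuals \cite{DT,PLH}, and subtraction of an estimated bias \cite{CCF,TW,KC}. When the bias is estimated with a much larger bandwidth, the last method has bias $\mathrm{o}(h_1^2)$ and an unchanged asymptotic variance.
\medskip

Multiplicative corrections go back to Linton and Nielsen \cite{LN} and Jones, Linton and Nielsen \cite{JLN}, who obtain a fourth order bias from four derivatives, with a larger variance. Glad \cite{Glad} studies parametric pilots. An oversmoothed nonparametric pilot is used in \cite{HM} for densities and by Hengartner, Matzner-L\o ber, Rouvi\`ere and Burr \cite{HMRB} for regression. The latter work is our starting point. It assumes that $m$ is twice continuously differentiable with $0<a\le m\le b$, that the errors are symmetric, independent of the design and have four moments, and that $nh_1^3\to\infty$ and $h_1/h_0\to0$, where $h_0\to0$ is the pilot bandwidth. Its Theorems 3.1 and 3.2 give a bias $\op(h_1^2)$ and the asymptotic variance of the local linear smoother. These moments are computed after altering the estimator on an event of vanishing probability. All expansions for multiplicative corrections that we know of are asymptotic and concern points where the target does not vanish.
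\medskip

We strengthen these results in three respects.
\begin{itemize}
\item The variance comparison holds in finite samples, for the true variance, with an absolute constant. It needs no smoothness, no positive lower bound on $m$, no condition on the design, and only two moments (Theorem \ref{var}).
\item The true bias is determined uniformly over smooth nonnegative functions, including those that touch zero (Theorem \ref{bias}).
\item No linear smoother has both properties. For count data, the multiplicative correction thus has a guarantee that none of the linear methods above can have (Theorem \ref{lower}).
\end{itemize}
The two step formula is that of \cite{HMRB}, but the pilot weights differ. We use the mass recentred analogue of the local linear smoother \cite{MS,MM}, with a kernel whose logarithm is Lipschitz. The stability of ratios under such kernels is familiar from the Laplace mechanism \cite{DMNS}. Section \ref{peak} shows that the choice of pilot matters. The second step uses a compactly supported kernel.
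\medskip

Section \ref{prelim} defines the estimator and Section \ref{main} states the results. Section \ref{examples} works out examples in closed form. Section \ref{proofs} contains the proofs.

\section{Preliminaries}\label{prelim}

\subsection{Notation}

We observe independent copies $(X_i,Y_i)$, $i\le n$, of a pair $(X,Y)\in\R^d\times\R$ with regression function $m$. Put $m_i=m(X_i)$ and $\varepsilon_i=Y_i-m_i$. The symbols $\PP$, $\E$, $\V$, the standard deviation $\sd$ and the $L^2$ norm $\|\cdot\|_2$ are conditional on $X_1,\dots,X_n$. In the \emph{Poisson model}, $Y_i$ is conditionally Poisson with mean $m_i$.

Fix a point $x$ and bandwidths $h_0,h_1$ with $\lambda=h_1/h_0\le1/8$. Set
$$\cW=\{t:|t-x|\le h_1\},\qquad I=\{j:X_j\in\cW\},\qquad z_j=(X_j-x)/h_1 .$$
Let $W$ be a bounded, radially symmetric probability density vanishing outside the unit ball. With $U_j=(1,z_j^\top)^\top$, the local linear smoother is
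$$\check m_n(x)=\sum_{j\in I}\omega_{1j}Y_j,\qquad
\omega_{1j}=(1,0,\dots,0)\Big(\sum_{i}U_iU_i^\top W(z_i)\Big)^{-1}U_jW(z_j).$$
The weights are zero if the matrix is singular.

\subsection{Multiplicative bias reduction}

Let $K$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2})$. The Nadaraya--Watson weights and their centre of mass are
$$\nu_i(s)=\frac{K((X_i-s)/h_0)}{\sum_lK((X_l-s)/h_0)},\qquad \beta(s)=\sum_i\nu_i(s)X_i .$$
Call the design \emph{regular} if $|\beta(s)-s|\le h_0$ and $\|\beta'(s)-\mathrm{Id}\|\le1/2$ on the ball $|s-x|\le2h_0$. In that case, for $t\in\cW$, the map $s\mapsto t+s-\beta(s)$ is a contraction of this ball into its interior. Its fixed point $\tau(t)$ satisfies $\beta(\tau(t))=t$. For other designs put $\tau(t)=t$. In both cases $\tau$ is smooth, $\|\tau'\|\le2$ and $|\tau(t)-t|\le h_0$. The pilot and its mean are
$$\tilde m_n(t)=\sum_i\omega_{0i}(t)Y_i,\qquad \bar m_n(t)=\sum_i\omega_{0i}(t)m_i,\qquad\omega_{0i}(t)=\nu_i(\tau(t)).$$
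These weights are positive. On regular designs they reproduce affine functions, as local linear weights do.

The corrected smoother is
\begin{equation}\label{est}
\widehat m_n(x)=\sum_{j\in I}\omega_{1j}R(X_j)Y_j,\qquad R(t)=\frac{\tilde m_n(x)}{\tilde m_n(t)},
\end{equation}
with $R=1$ if all responses are zero. This is well defined for nonnegative responses. For $d=1$ we also allow negative responses, and then define
\begin{equation}\label{safe}
R(t)=\exp\Big(-\int_x^t\psi(s)\,ds\Big).
\end{equation}
Here $\psi$ is $\tilde m_n'/\tilde m_n$ truncated to $[-8/h_0,8/h_0]$ where $\tilde m_n>0$, and $\psi=0$ elsewhere. By Lemma \ref{weights} below, the two definitions agree on nonnegative data.

We write $R^\circ$ and $\mu_n(x)$ for the values of $R$ and $\widehat m_n(x)$ when each $Y_i$ is replaced by $m_i$.

\section{Theoretical Analysis of Multiplicative Bias Reduction}\label{main}

\subsection{Assumptions}

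The finite sample result uses three assumptions.
\begin{enumerate}
\item $m\ge0$, and $\V(Y_i)\le\phi\,m_i$ for all $i$ and a constant $\phi>0$.
\item The responses are nonnegative, or $d=1$.
\item $h_1\le h_0/8$.
\end{enumerate}
The expansion of the bias uses three more.
\begin{enumerate}\setcounter{enumi}{3}
\item $m$, which may depend on $n$, belongs to the following fixed class $\cM$. Let $L>0$, and let $\chi$ be a bounded, positive, nondecreasing function on $(0,\infty)$ with $\chi(0+)=0$. A function $m\ge0$ on $\R^d$ is in $\cM$ if there is a polynomial
$$q(t)=m(x)+g^\top(t-x)+\tfrac12(t-x)^\top H(t-x),\qquad H=H^\top,\quad\|H\|\le L,$$
such that $|m(t)-q(t)|\le|t-x|^2\chi(|t-x|)$ for all $t\neq x$.
\item $X$ has a density $f$, the point $x$ is a Lebesgue point of $f$, and $f(x)>0$.
\item $h_0\to0$, $h_1/h_0\to0$ and $nh_1^d\to\infty$.
\end{enumerate}

Assumption 1 holds with $\phi=1$ for Poisson and binomial responses and for all responses in $[0,1]$. It holds with $\phi=\sigma^2/a$ in the model of \cite{HMRB}, where the error variance is $\sigma^2$ and $m\ge a$. Every bounded nonnegative function that is twice differentiable at $x$ lies in some class $\cM$. Since $m$ may vary with $n$, the asymptotic results are uniform over $\cM$. Assumption 5 holds wherever $f$ is continuous and positive, and at almost every point of $\{f>0\}$ for any $f$. The bias calculation in \cite{HMRB} uses the derivative $f'(x)$.

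\subsection{A technical aside}

The finite sample analysis uses only the following property of the pilot.

\begin{lemma}\label{weights}
Under assumption 3, for every design, all $t\in\cW$, $i\le n$ and $j\in I$,
$$|\nabla\omega_{0i}(t)|\le\frac4{h_0}\,\omega_{0i}(t)\qquad\text{and}\qquad\omega_{0i}(t)\le2\,\omega_{0j}(t).$$
\end{lemma}

Two more lemmas are needed for the bias. Put
$$\kappa_0=\frac1d\int|z|^2K(z)\,dz,\qquad\kappa_1=\frac1d\int|z|^2W(z)\,dz,\qquad c_n=\tfrac12\kappa_0h_0^2\tr H .$$

\begin{lemma}\label{design}
Under assumptions 4--6, the following hold on an event of probability tending to one.
\begin{itemize}
\item[(i)] $|\partial^\alpha\omega_{0i}|\le Ch_0^{-|\alpha|}\omega_{0i}$ on $\cW$, for all $i$ and $|\alpha|\le3$.
\item[(ii)] $\bar m_n=q+c_n+e_n$, where $\sup_{\cW}|\partial^\alpha e_n|=\op(h_0^{2-|\alpha|})$ for $|\alpha|\le2$.
\item[(iii)] The weights $\omega_{1j}$ are nonnegative and reproduce affine functions. Also $\#I=\Op(nh_1^d)$, $\max_j\omega_{1j}=\Op(1/(nh_1^d))$, and $\sum_j\omega_{1j}u(z_j)=\int uW+\op(1)$ for each continuous $u$.
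\end{itemize}
\end{lemma}

In particular, the local linear bias is $\frac12\kappa_1h_1^2\tr H+\op(h_1^2)$. The last lemma is a pointwise form of Glaeser's inequality \cite{Gl}.

\begin{lemma}\label{glaeser}
Under assumption 4, $|g|^2\le Cm(x)$. If moreover $m(x)\to0$, then $\tr H\ge-\mathrm{o}(1)$ and $|g|^2\le2m(x)(\tr H+\mathrm{o}(1))$.
\end{lemma}

\subsection{Main results}

Let $v_n^2=\phi\sum_j\omega_{1j}^2m_j$. This bounds the variance of $\check m_n(x)$, and equals it in the Poisson model, where we take $\phi=1$.

\begin{theo}\label{var}
There is an absolute constant $C$ such that, under assumptions 1--3, for every $n$ and every design,
$$\widehat m_n(x)=\mu_n(x)+\sum_j\omega_{1j}\varepsilon_j+\xi_n,$$
where
\begin{equation}\label{key}
\|\xi_n\|_2\le C\,\frac{h_1}{h_0}\,v_n,\qquad|\E\xi_n|\le C\,\frac{h_1}{h_0}\,\phi\max_j|\omega_{1j}| .
\end{equation}
For nonnegative responses the first bound holds with $C=26$. In particular, in the Poisson model, for every function $m\ge0$,
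\begin{equation}\label{poisson}
\big|\sd(\widehat m_n(x))-\sd(\check m_n(x))\big|\le\sd\big(\widehat m_n(x)-\check m_n(x)\big)\le26\,\frac{h_1}{h_0}\,\sd(\check m_n(x)).
\end{equation}
\end{theo}

We have not tried to optimize the constant. To describe the bias, put $B_n=0$ if $\tr H\le0$, and otherwise
$$B_n=\frac{c_n}{m(x)+c_n}\left(\tr H-\frac{2|g|^2}{m(x)+c_n}\right).$$

\begin{theo}\label{bias}
Under assumptions 1--6, $\mu_n(x)=m(x)+\frac12\kappa_1h_1^2B_n+\op(h_1^2)$ and
$$\E\widehat m_n(x)=m(x)+\tfrac12\kappa_1h_1^2B_n+\op(h_1^2)+\Op\Big(\frac1{nh_0h_1^{d-1}}\Big).$$
Moreover:
\begin{itemize}
\item[(a)] $B_n\to0$ if $m(x)/h_0^2\to\infty$;
\item[(b)] in all cases, $-\frac9{16}|\tr H|-\mathrm{o}(1)\le B_n\le|\tr H|$;
\item[(c)] for fixed $m$, $B_n\to0$ unless $m(x)=0<\tr H$, in which case $B_n=\tr H$.
\end{itemize}
\end{theo}

Suppose that $nh_0h_1^{d+1}\to\infty$. For fixed $m$ the bias is then $\op(h_1^2)$, except at the nondegenerate zeros in (c). If $m$ is twice continuously differentiable, these form a Lebesgue null set, because they lie on the hypersurfaces $\{\partial_km=0,\ \partial_k^2m>0\}$.

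\begin{remark}\label{compare}
In the model of \cite{HMRB} we have $d=1$ and $v_n^2\le(b/a)\sigma^2\sum_j\omega_{1j}^2$. Under assumptions 5 and 6, Theorem \ref{var} gives
$$\E\widehat m_n(x)=\mu_n(x)+\Op\Big(\frac1{nh_0}\Big),\qquad\V(\widehat m_n(x))=\sigma^2\sum_j\omega_{1j}^2+\Op\Big(\frac1{nh_0}\Big).$$
These are true moments. The additional remainders $\Op(1/(n\sqrt{h_0h_1}))$ and $\op(1/(nh_1))$ of \cite[Theorem 3.1]{HMRB} are absent, and neither symmetry nor fourth moments are used. The bias is $\op(h_1^2)$ as soon as $nh_0h_1^2\to\infty$, which is weaker than $nh_1^3\to\infty$. In this model, \eqref{safe} equals the plain ratio in \eqref{est} with probability tending to one; see the end of Section \ref{pvar}.
\end{remark}

The two theorems give confidence intervals at low intensities.

\begin{coro}\label{clt}
In the Poisson model under assumptions 3--6, suppose that $m(x)/h_0^2\to\infty$, $nh_1^dm(x)\to\infty$ and $nh_1^{d+4}=\mathrm{O}(m(x))$. Then
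$$\frac{\widehat m_n(x)-m(x)}{\big(\sum_j\omega_{1j}^2Y_j\big)^{1/2}}\longrightarrow\mathcal N(0,1)\quad\text{in distribution}.$$
\end{coro}

The last result shows that both the nonlinearity of \eqref{est} and the exception in Theorem \ref{bias}(c) are forced by \eqref{poisson}.

\begin{theo}\label{lower}
Consider the Poisson model under assumptions 5 and 6.
\begin{itemize}
\item[(i)] Let $T_n=\sum_j\ell_jY_j$, with weights depending only on the design, have bias $\op(h_1^2)$ for $m=1$ and for $m(t)=1+|t-x|^2$. Let $\Gamma_n\le\infty$ be the least constant such that $\sd(T_n)\le\Gamma_n\sd(\check m_n(x))$ for all $m\in\cM$. Then $\Gamma_n\ge\Gamma_W-\op(1)$, where
$$\Gamma_W=\sup_{s>0}\frac{s}{\int\big|s-|z|^2\big|\,W(z)\,dz}>1 .$$
\item[(ii)] Let $T_n$ be any function of the data such that $\sd(T_n-\check m_n(x))\le\delta_n\sd(\check m_n(x))$ for all $m\ge0$, where $\delta_n\to0$. Suppose that its bias is $\op(h_1^2)$ for $m=0$. Then its bias is $\frac12\kappa_1h_1^2\tr H+\op(h_1^2)$ for every $m\in\cM$ with $m(x)=0$.
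\end{itemize}
\end{theo}

\section{Examples}\label{examples}

Throughout this section $d=1$ and the responses are Poisson.

\subsection{A valley}

Let $m(t)=(t-x-s)^2$ with $s^2=u\kappa_0h_0^2$. The ratio of the leading bias in Theorem \ref{bias} to that of the local linear smoother is
$$\frac{B_n}{\tr H}=\frac{1-3u}{(1+u)^2}.$$
It equals $1$ at $u=0$ and $-9/16$ at $u=5/3$, and it tends to zero as $u\to\infty$. Both constants in Theorem \ref{bias}(b) are therefore sharp.

Next let $m(x)$ be bounded and take $h_1\asymp(m(x)/n)^{1/5}$, which balances $h_1^4$ against the variance. A bandwidth $h_0$ satisfying Corollary \ref{clt} exists as soon as $n^{2/3}m(x)\to\infty$. This threshold cannot be lowered. Indeed, for bounded $f$, the Kullback--Leibler divergence between the samples generated by $2\ell+(t-x)^2$ and $\ell+(t-x)^2$ is at most
$$n\int\frac{\ell^2f(t)}{\ell+(t-x)^2}\,dt\le\pi\|f\|_\infty\,n\ell^{3/2}.$$
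If $\ell=\mathrm{O}(n^{-2/3})$ this is bounded, so no estimator has vanishing relative error under both functions. The bandwidths here depend on $m(x)$; we do not study their selection from the data.

\subsection{A peak}\label{peak}

Let $m$ be positive at only two design points: $X_j$, with $\omega_{1j}\ne0$, and $X_i\notin\cW$. The local linear variance does not depend on $m_i$, and by \eqref{poisson} the variance of $\widehat m_n(x)$ stays bounded as $m_i\to\infty$. Any linear smoother that uses $Y_i$ has a variance tending to infinity.

The same failure occurs for \eqref{est} with a compactly supported pilot kernel. One can then have $\omega_{0i}(X_j)=0\ne\omega_{0i}(x)$. On $\{Y_j>0\}$ the estimator equals $\omega_{1j}\{\omega_{0j}(x)Y_j+\omega_{0i}(x)Y_i\}/\omega_{0j}(X_j)$, whose variance is unbounded in $m_i$.

Linear smoothers confined to the window also pay a price. For the Epanechnikov kernel, $s=4/9$ gives $\Gamma_W\ge540/359>3/2$. Thus any linear smoother that removes the leading bias eventually more than doubles the variance for some $m\in\cM$.

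\section{Proofs}\label{proofs}

We take $x=0$. The constant $C$ may change from line to line. It is absolute in the proof of Theorem \ref{var}, and elsewhere may depend on $d$, $W$, $f$ and $\cM$.

\subsection{Proof of Lemma \ref{weights}}

Since $|\nabla\log K|\le1$, the logarithms of the numerator and denominator of $\nu_i$ are both $1/h_0$-Lipschitz. Together with $\|\tau'\|\le2$, this gives the first bound. For $j\in I$ we have $|X_j-\tau(t)|\le2h_1+h_0\le5h_0/4$. Hence $\omega_{0i}(t)/\omega_{0j}(t)\le\exp(\sqrt{41}/4-1)<2$. \qed

\subsection{Proof of Lemma \ref{design}}

Let $h$ be $h_0$ or $h_1$. By assumption 5, $\int_{|z|\le r}|f(hz)-f(0)|\,dz$ tends to zero for each $r$ and is at most $Cr^d$. Summing over shells gives $\int e^{-|z|/2}|f(hz)-f(0)|\,dz\to0$. Consequently
\begin{equation}\label{lln}
\frac1{nh^df(0)}\sum_iu(X_i/h)-\int u\longrightarrow0
\end{equation}
in mean square under the law of the design, at a rate uniform over functions with $|u(z)|\le Ce^{-|z|/2}$. Indeed, the mean tends to zero by the preceding limit and the variance is $\mathrm{O}(1/(nh^d))$.

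Write $Z_i=X_i/h_0$, and note that $|\partial^\alpha K|\le C_\alpha K$ for every $\alpha$. Apply \eqref{lln} to $u(z)=P(z)\partial^\alpha K(z-y)$ with $P$ a polynomial, and integrate the mean square over $|y|\le3$. By the Sobolev embedding, $(nh_0^df(0))^{-1}\sum_iP(Z_i)K(Z_i-y)$ converges to $\int P(z)K(z-y)\,dz$ in $C^3(\{|y|\le2\})$, in probability. In the same sense,
\begin{equation}\label{moments}
\beta(h_0y)/h_0\to y,\qquad\sum_i\nu_i(h_0y)Z_iZ_i^\top\to yy^\top+\kappa_0\mathrm{Id}.
\end{equation}
So the design is regular with probability tending to one. By the inverse function theorem, $\tau(h_0y)/h_0-y$ and its derivatives up to order three tend to zero in probability, uniformly on $|y|\le\lambda$. The chain rule and $|\partial^\alpha K|\le C_\alpha K$ now give (i).

For (ii), the pilot weights reproduce the affine part of $q$. By \eqref{moments} they map its quadratic part to $\frac12h_0^2\{y^\top Hy+\kappa_0\tr H+\op(1)\}$ at $t=h_0y$, and the error is $\op(1)$ together with two derivatives in $y$. Finally, (i) gives, with probability tending to one,
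$$h_0^{|\alpha|}\sup_{\cW}\Big|\sum_i\partial^\alpha\omega_{0i}\,(m-q)(X_i)\Big|\le\frac{Ch_0^2}{nh_0^d}\sum_iK(Z_i)|Z_i|^2\chi(h_0|Z_i|).$$
This is $\op(h_0^2)$ by \eqref{lln} and dominated convergence.

For (iii), \eqref{lln} shows that $(nh_1^df(0))^{-1}\sum_iU_iU_i^\top W(z_i)$ tends to $\mathrm{diag}(1,\kappa_1,\dots,\kappa_1)$. Thus $\omega_{1j}=(1+\op(1))W(z_j)/(nh_1^df(0))$ uniformly in $j$. Affine functions are reproduced whenever the matrix is invertible, and the other claims follow from \eqref{lln}. \qed

\subsection{Proof of Lemma \ref{glaeser}}

For all $t$ we have $0\le m(0)+g^\top t+(L/2+\sup\chi)|t|^2$. Minimizing in $t$ gives the first claim.

Now let $m(0)\to0$, so that $g\to0$. For a unit vector $u$,
$$0\le m(su)+m(-su)\le2m(0)+s^2u^\top Hu+2s^2\chi(s).$$
Letting $s\to0$ with $m(0)/s^2\to0$ shows that all eigenvalues of $H$ are at least $-\mathrm{o}(1)$. Hence $\tr H\ge-\mathrm{o}(1)$, and all eigenvalues are at most $\tr H+\mathrm{o}(1)$.

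Fix $\delta>0$ and $s_0$ with $\chi(s_0)\le\delta/2$, and put $k=\tr H+2\delta$. For large $n$ we have $k\ge\delta$ and $0\le m(0)+g^\top t+k|t|^2/2$ on $|t|\le s_0$. The point $t=-g/k$ eventually lies in this ball, and it gives $|g|^2\le2m(0)k$. As $\delta$ is arbitrary, the lemma follows. \qed

\subsection{Proof of Theorem \ref{var}}\label{pvar}

Let $M=\sum_{j\in I}m_j$. If $M=0$, then $Y_j=0$ almost surely for $j\in I$, and $\xi_n=0$. So assume $M>0$ and put $\eta^2=2\phi/M$. With $\omega^*(t)=\max_i\omega_{0i}(t)$, Lemma \ref{weights} gives $\bar m_n(t)\ge\omega^*(t)M/2$ on $\cW$. Therefore
\begin{equation}\label{pilotvar}
\V(\tilde m_n(t))=\sum_i\omega_{0i}(t)^2\V(Y_i)\le\phi\,\omega^*(t)\,\bar m_n(t)\le\eta^2\,\bar m_n(t)^2 .
\end{equation}
Writing $D=R-R^\circ$ and $D_j=D(X_j)$, we have
\begin{equation}\label{split}
\xi_n=\sum_{j\in I}\omega_{1j}(R^\circ(X_j)-1)\varepsilon_j+\sum_{j\in I}\omega_{1j}Y_jD_j .
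\end{equation}
By Lemma \ref{weights}, $e^{-4\lambda}\le R^\circ\le e^{4\lambda}$. The first sum is thus centred, with norm at most $(e^{4\lambda}-1)v_n\le5.2\lambda v_n$. It remains to study the second.

\medskip\noindent\emph{Nonnegative responses: the norm.}
Fix $j\in I$ and abbreviate
$$a_i=\omega_{0i}(X_j),\qquad a^*=\max_ia_i,\qquad r_i=\frac{\omega_{0i}(0)}{a_i},\qquad d_i=r_i-R^\circ(X_j),$$
$$A=\sum_ia_iY_i,\qquad\bar A=\E A,\qquad N=\sum_ia_id_iY_i .$$
The $r_i$ lie in $[e^{-4\lambda},e^{4\lambda}]$, an interval of length $\gamma=2\sinh(4\lambda)\le8.34\lambda$. So do $R(X_j)$ and $R^\circ(X_j)$, each of which is an average of the $r_i$ or equals one. Hence $|d_i|\le\gamma$ and $|D_j|\le\gamma$. Also $N=AD_j$ and $\E N=0$, so $\|N\|_2\le\gamma\sd(A)$.

Consider $G=AD_j^2$. The identity $\bar AG=N^2+D_jN(\bar A-A)$ and \eqref{pilotvar} give
$$\E G\le2\gamma^2\V(A)/\bar A\le2\gamma^2\phi a^* .$$
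As a function of the responses, $G$ is continuous on $[0,\infty)^n$ and equals $N^2/A$ away from the origin. There
$$\frac{\partial G}{\partial Y_j}=a_j(2d_jD_j-D_j^2)\le a_jd_j^2\le\gamma^2a^* .$$
Let a superscript $-$ indicate that $Y_j$ has been replaced by $m_j$. Then $G^-$ is independent of $\varepsilon_j$, and $\varepsilon_j(G-G^-)\le\gamma^2a^*\varepsilon_j^2$. It follows that
$$\E(Y_jG)=m_j\E G+\E\{\varepsilon_j(G-G^-)\}\le3\gamma^2\phi a^*m_j .$$
The total $S=\sum_{i\in I}Y_i$ is at most $2A/a^*$ by Lemma \ref{weights}. Hence $\E(Y_jSD_j^2)\le6\gamma^2\phi m_j$ for every $j\in I$. The Cauchy--Schwarz inequality with weights $Y_j$ now yields
$$\E\Big(\sum_{j\in I}\omega_{1j}Y_jD_j\Big)^2\le\sum_{j\in I}\omega_{1j}^2\,\E(Y_jSD_j^2)\le6\gamma^2v_n^2 .$$
Since $5.2+8.34\sqrt6<26$, the first bound in \eqref{key} holds with $C=26$. Inequality \eqref{poisson} follows, because $\widehat m_n(x)-\check m_n(x)-\xi_n$ is constant given the design.

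\medskip\noindent\emph{Nonnegative responses: the mean.}
From $\bar AD_j=N+D_j(\bar A-A)$ and \eqref{pilotvar} we get first $\|D_j\|_2\le2\gamma\eta$, and then $|\E D_j|\le2\gamma\eta^2$. Next,
$$A^-(D_j-D_j^-)=a_j\varepsilon_j\,(r_j-R(X_j)),\qquad|D_j-D_j^-|\le\gamma .$$
The pair $(A^-,D_j^-)$ is independent of $\varepsilon_j$, and $\PP(A^-<\bar A/2)\le4\eta^2$ by Chebyshev's inequality. Nonnegativity gives $\E|\varepsilon_j|\le2m_j$. Splitting on the event $\{A^-\ge\bar A/2\}$, we obtain
$$|\E(\varepsilon_jD_j)|=|\E\{\varepsilon_j(D_j-D_j^-)\}|\le\frac{2\gamma a^*\phi m_j}{\bar A}+8\gamma\eta^2m_j\le10\gamma\eta^2m_j .$$
Therefore $|\E\xi_n|\le12\gamma\eta^2\sum_j|\omega_{1j}|m_j\le24\gamma\phi\max_j|\omega_{1j}|$.

\medskip\noindent\emph{Responses of either sign, $d=1$.}
Let $\psi^\circ=\bar m_n'/\bar m_n$, so that $|\psi^\circ|\le4/h_0$, and let
$$p(t)=\big(\tilde m_n(t),\,h_0\tilde m_n'(t)/4\big)\big/\bar m_n(t).$$
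Its mean $p^\circ(t)$ lies on the segment $\{1\}\times[-1,1]$. By Lemma \ref{weights} and \eqref{pilotvar}, $\E|p(t)-p^\circ(t)|^2\le2\eta^2$. We can write $\psi=4F(p)/h_0$ and $\psi^\circ=4F(p^\circ)/h_0$, where $|F|\le2$ and $F(u,w)=w/u$ within distance $1/4$ of the segment. For all $p\in\R^2$, therefore,
$$|F(p)-F(p^\circ)|\le C|p-p^\circ|,\qquad|F(p)-F(p^\circ)-\nabla F(p^\circ)^\top(p-p^\circ)|\le C|p-p^\circ|^2 .$$
This gives $\|\psi(t)-\psi^\circ(t)\|_2\le C\eta/h_0$ and $|\E\psi(t)-\psi^\circ(t)|\le C\eta^2/h_0$.

The variable $Z=\int_{\cW}|\psi-\psi^\circ|$ thus satisfies $\|Z\|_2\le C\lambda\eta$, and always $Z\le24\lambda\le3$. We have $R(t)=R^\circ(t)\exp\{-\int_0^t(\psi-\psi^\circ)\}$ and, almost everywhere, $D'=-(\psi-\psi^\circ)R-\psi^\circ D$. Expanding the exponential to first and second order gives
$$\sup_{\cW}|D|\le CZ,\qquad\int_{\cW}|D'|\le CZ,\qquad\sup_{t\in\cW}|\E D(t)|\le C\lambda\eta^2 .$$

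Write $Y_j=m_j+\varepsilon_j$ in the second sum of \eqref{split}. By Cauchy--Schwarz, $\eta\sum_j|\omega_{1j}|m_j\le\sqrt2\,v_n$. Hence
$$\Big\|\sum_j\omega_{1j}m_jD_j\Big\|_2\le C\lambda v_n,\qquad\Big|\E\sum_j\omega_{1j}m_jD_j\Big|\le C\lambda\phi\max_j|\omega_{1j}| .$$
Since $D(0)=0$, the remaining part is
$$\sum_j\omega_{1j}\varepsilon_jD_j=\int_0^{h_1}D'(t)\sum_{X_j>t}\omega_{1j}\varepsilon_j\,dt-\int_{-h_1}^0D'(t)\sum_{X_j<t}\omega_{1j}\varepsilon_j\,dt .$$
Its absolute value is at most $CZS^*$, where $S^*$ is the largest absolute value of the inner sums. Doob's inequality gives $\|S^*\|_2\le2v_n$. So $\|ZS^*\|_2\le C\lambda v_n$ and
$$\E(ZS^*)\le C\lambda\eta v_n\le C\lambda\phi\max_j|\omega_{1j}|,$$
because $v_n^2\le\phi M\max_j\omega_{1j}^2$. This proves \eqref{key}. \qed

\medskip
We finally check the last claim of Remark \ref{compare}, where $\eta\to0$ in probability. Put $Q_k=h_0^k(\tilde m_n-\bar m_n)^{(k)}/\bar m_n(0)$. Lemma \ref{design}(i) and \eqref{pilotvar} give $\|Q_k(t)\|_2\le C\eta$ for $k\le2$. For $k=0,1$, it follows that
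$$\sup_{\cW}|Q_k|\le|Q_k(0)|+h_0^{-1}\int_{\cW}|Q_{k+1}|=\Op(\eta).$$
With probability tending to one, $|p-p^\circ|\le1/4$ on $\cW$, so the pilot is positive there and no truncation occurs.

\subsection{Proof of Theorem \ref{bias}}

We begin with (a)--(c), for which we may assume $\tr H>0$. Put $\theta=c_n/(m(0)+c_n)\in(0,1]$. Lemma \ref{glaeser} gives $|B_n|\le C\theta$, which proves (a). The upper bound in (b) is clear. For the lower bound, pass to a subsequence along which $m(0)$ is bounded away from zero or tends to zero. In the first case (a) applies. In the second, Lemma \ref{glaeser} gives
$$B_n\ge\theta\{1-4(1-\theta)\}\tr H-\mathrm{o}(1)\ge-\tfrac9{16}\tr H-\mathrm{o}(1).$$
If $m(0)=0$, then $g=0$ and $\theta=1$. Together with (a), this proves (c).

By Theorem \ref{var} and Lemma \ref{design}(iii), $\E\widehat m_n(0)-\mu_n(0)=\Op(\lambda/(nh_1^d))$. It remains to expand $\mu_n(0)$, and we work on the event of Lemma \ref{design}. Since $m\ge0$, part (i) of that lemma gives $|\partial^\alpha\bar m_n|\le Ch_0^{-|\alpha|}\bar m_n$. Hence
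\begin{equation}\label{ratio}
\sup_{\cW}|\partial^\alpha R^\circ|\le Ch_0^{-|\alpha|},\qquad|\alpha|\le3,
\end{equation}
however small $m$ is. This includes the case $\bar m_n=0$, where $R^\circ=1$.

Define $\Lambda u=\sum_j\omega_{1j}u(X_j)-u(0)$. By Lemma \ref{design}(iii), $|\Lambda u|\le h_1^2\sup_{\cW}\|\nabla^2u\|$. Now $\mu_n(0)-m(0)=\Lambda(R^\circ m)$, and replacing $m$ by $q$ in this expression changes it by at most $Ch_1^2\chi(h_1)$. Since $q=\bar m_n-c_n-e_n$ and $R^\circ\bar m_n$ is constant,
$$\mu_n(0)-m(0)=-c_n\Lambda R^\circ-\Lambda(e_nR^\circ)+\op(h_1^2).$$
By \eqref{ratio} and Lemma \ref{design}(ii), $\Lambda(e_nR^\circ)=\op(h_1^2)$. Taylor's formula, \eqref{ratio} and Lemma \ref{design}(iii) give $\Lambda R^\circ=\frac12\kappa_1h_1^2\Delta R^\circ(0)+\op(\lambda^2)$, where $\Delta$ is the Laplacian. As $|c_n|\le Ch_0^2$, we conclude that
$$\mu_n(0)-m(0)=\tfrac12\kappa_1h_1^2\,\bar B_n+\op(h_1^2),\qquad\bar B_n=-c_n\Delta R^\circ(0).$$
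When $\bar m_n(0)>0$,
\begin{equation}\label{Bbar}
\bar B_n=\frac{c_n}{\bar m_n(0)}\left(\Delta\bar m_n(0)-\frac{2|\nabla\bar m_n(0)|^2}{\bar m_n(0)}\right).
\end{equation}

We show that $\bar B_n-B_n=\op(1)$. Every subsequence has a further subsequence of one of the following three types.
\begin{itemize}
\item $\tr H\to0$. Then $|\bar B_n|\le C|\tr H|\to0$ by \eqref{ratio}, and $B_n\to0$ by (b).
\item $m(0)/h_0^2\to\infty$. Lemmas \ref{design}(ii) and \ref{glaeser} give $\bar m_n(0)=m(0)(1+\op(1))$, $|\nabla\bar m_n(0)|^2=\Op(m(0))$ and $\Delta\bar m_n(0)=\Op(1)$. So $\bar B_n=\Op(h_0^2/m(0))=\op(1)$, and $B_n\to0$ by (a).
\item $m(0)=\mathrm{O}(h_0^2)$ and $\tr H$ has a nonzero limit. By Lemma \ref{glaeser} the limit is positive and $|g|=\mathrm{O}(h_0)$. Thus $m(0)+c_n\asymp h_0^2$, and Lemma \ref{design}(ii) gives
$$\bar m_n(0)=(m(0)+c_n)(1+\op(1)),\quad\nabla\bar m_n(0)=g+\op(h_0),\quad\Delta\bar m_n(0)=\tr H+\op(1).$$
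Substituting in \eqref{Bbar} yields $\bar B_n=B_n+\op(1)$. \qed
\end{itemize}

\subsection{Proof of Corollary \ref{clt}}

Since $h_1^2/m(0)\to0$, Lemma \ref{glaeser} shows that $m(t)/m(0)\to1$ uniformly on $\cW$. As $\sum_j\omega_{1j}^2\ge1/\#I$, we get $v_n^{-2}=\Op(nh_1^d/m(0))$. Hence $h_1^2/v_n=\Op(1)$ and $\rho_n=\max_j|\omega_{1j}|/v_n=\op(1)$. Theorems \ref{var} and \ref{bias} then give
$$\widehat m_n(0)-m(0)=\sum_j\omega_{1j}\varepsilon_j+\op(v_n).$$
Given the design, $\sum_j\omega_{1j}\varepsilon_j/v_n$ has mean zero and variance one. Its cumulant of order $k\ge3$ is $\sum_j\omega_{1j}^km_j/v_n^k$, which is at most $\rho_n^{k-2}$ in absolute value. It is therefore asymptotically standard normal. Finally, $\sum_j\omega_{1j}^2Y_j/v_n^2$ has mean one and variance at most $\rho_n^2$, and Slutsky's lemma applies. \qed

\subsection{Proof of Theorem \ref{lower}}

(i) Almost surely the design points are distinct and nonzero. A small enough multiple of a smooth bump at $X_j$, vanishing near $0$ and at the other design points, belongs to $\cM$. Comparing the two variances for this function gives $|\ell_j|\le\Gamma_n|\omega_{1j}|$ whenever $\Gamma_n<\infty$. The two bias conditions give $\sum_j\ell_j=1+\op(h_1^2)$ and, by subtraction, $\sum_j\ell_j|z_j|^2=\op(1)$. For each $s>0$, Lemma \ref{design}(iii) then yields
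$$s+\op(1)=\sum_j\ell_j(s-|z_j|^2)\le\Gamma_n\Big(\int\big|s-|z|^2\big|\,W(z)\,dz+\op(1)\Big).$$
This proves the bound. Taking $s=1$ shows that $\Gamma_W\ge1/(1-d\kappa_1)>1$.

\medskip
(ii) We integrate the Cram\'er--Rao inequality along a path, a classical way of relating bias to variance; see \cite{DS} and the references there. Fix $m\in\cM$ with $m(0)=0$, and let $v_n$ and $M=\sum_{j\in I}m_j$ refer to this function. For $s\ge0$, let $\E_s$ denote expectation when the means are $sm_j$ for $j\in I$ and $m_j$ otherwise. Put $V=T_n-\check m_n(0)$ and $\Phi(s)=\E_sV$.

The total $S=\sum_{j\in I}Y_j$ is Poisson with mean $sM$, and the law of the data given $S$ does not depend on $s$. So $e^{sM}\Phi(s)$ is an everywhere convergent power series, and $s\Phi'(s)=\Cov_s(V,S)$. By hypothesis $V$ has standard deviation at most $\delta_n\sqrt s\,v_n$. Hence
$$|\Phi(1)-\Phi(0)|\le\delta_nv_n\sqrt M\le\delta_nM\max_j|\omega_{1j}|=\op(h_1^2),$$
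where we used $M\le Ch_1^2\,\#I$ and Lemma \ref{design}(iii).

At $s=0$ the variable $V$ has variance zero, and the sample with all responses zero has positive probability. Thus $\Phi(0)$ is the value of $T_n$ on that sample. This value is the bias of $T_n$ for $m=0$, so it is $\op(h_1^2)$. Therefore
$$\E T_n=\E\check m_n(0)+\Phi(1)=\tfrac12\kappa_1h_1^2\tr H+\op(h_1^2),$$
as claimed. \qed

\end{document}
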